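\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{A Short Proof of Robustness for Frame Sampling\\
with Bounded Irregularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Video analysis systems usually inspect a small fraction of the frames, and an
attacker who can predict that fraction can hide content in the rest. Li and
Wang proved that a nearly regular sampler with no blind spots and a fading
memory misses any fixed set of frames with exponentially small probability.
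In this paper, we prove their theorem by bounding a single expectation from
both sides. The argument replaces their blocking construction, recovers their
exponent, and covers both continuous and discrete time. We also verify their
sampling algorithm in both settings from one cosine identity.
\end{abstract}

\section{Introduction}
Running a neural network on every frame of a video is costly, so deployed
systems work with a sample of the frames. Evenly spaced samples are convenient
for later processing, but they are predictable. \citet{hosseini} took control
of the labels returned by a commercial service by replacing one frame per
second, and they suggested random sampling as a defense.

\citet{liwang} showed that such a defense is compatible with nearly even
spacing. Their main theorem says that a sampler with two uniformity properties
and two randomness properties misses a set of timestamps with probability
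exponentially small in the size of the set. They also constructed a sampler
with these properties, called `jittering with reflection'.

Their proof of the main theorem, the only one we know of, is a blocking
argument. It cuts time into cells holding one sample each, groups the cells
into residue classes, selects the class that carries most of the target set,
and multiplies conditional miss probabilities along that class. Passing to a
well separated subfamily is the standard route to such bounds. It was recently
used by \citet{panraksa} for $m$-dependent events and by \citet{flimmel} for
perturbed lattices.

This paper takes a shorter route. We count the hits that come soon after the
first hit, each weighted by the reciprocal of a survival probability.
Randomness bounds the mean of this count from below by a multiple of the size
of the target. Uniformity bounds it from above by a multiple of minus the
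logarithm of the miss probability. Comparing the two bounds is the whole proof.

The ingredients have classical precedents. Weighting by reciprocal
probabilities is familiar from \citet{horvitz}, and \citet{bpp} estimate
hitting probabilities by examining a weighted count of visits at the first
hit. The integral $\int -F'/F$ that ends our proof is the cumulative hazard of
survival analysis \citep{gill}. No result from these works is assumed. Our
analysis of the algorithm is a compression of the Fourier argument of Li and
Wang, phrased through the well known cosine eigenfunctions of reflected walks
\citep[Chapter~12]{levin}. It makes their separate computation of the marginal
densities unnecessary.

Section~\ref{sec:continuous} treats continuous time and contains the new
proof. Section~\ref{sec:discrete} proves the discrete statements, whose proofs
Li and Wang omit or sketch. Section~\ref{sec:example} evaluates the bound on a
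small example, and Section~\ref{sec:conclusions} summarizes.

\section{The continuous version}
\label{sec:continuous}
We begin with the four properties of Li and Wang. We then derive security from
them, and finally check that jittering with reflection has them. All sets are
assumed measurable, and $\mu$ denotes Lebesgue measure.

\subsection{Uniformity and randomness properties}
\label{sec:properties}
Fix $0<t_p<t$, and let $A=\{a_0,a_1,\dotsc\}$ be a random sequence of
timestamps in $[0,\infty)$. Write $\pp(x\in A)=\sum_i\pp(a_i=x)$ for the
density of samples at $x$, and $\pp(x\in A\mid E)$ for the same density
conditional on $E$. When $\PP(E)>0$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
  \pp(x\in A\mid E)=\sum_i \pp(a_i=x)\,\frac{\PP(E\mid a_i=x)}{\PP(E)}.
\end{equation}
The properties are as follows.
\begin{itemize}
\item[U1.] Every gap satisfies $|a_{i+1}-a_i-t|\le t_p$.
\item[U2.] For some constant $o$, every sample satisfies
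  $|a_i-(it+o)|\le t/2$.
\item[R1.] For some $\delta>0$, we have $\delta<\pp(x\in A)<\infty$ at every
  time $x$.
\item[R2.] Each $\epsilon>0$ admits a lag $q>0$ such that, whenever $r>0$ and
  $W'\subset W\subset[0,r)$,
  \[
    \big|\pp(r+q\in A)-\pp(r+q\in A\mid W\cap A=W')\big|<\epsilon .
  \]
\end{itemize}

Let $q$ be a lag for $\epsilon=\delta/2$, and put $n=\lceil q/t\rceil+1$. We
need just one consequence of uniformity: almost surely,
\begin{equation}\label{eq:count}
  \text{every interval $[y,y+q]$ contains at most $n$ samples.}
\end{equation}
Indeed, the samples have densities, so U2 is almost surely strict. Then
$a_i\in[y,y+q]$ puts $it+o$ in the open interval $(y-t/2,\,y+q+t/2)$, whose
length is at most $nt$.

\subsection{Security statement and proof}
\begin{theorem}[{\citealp[Theorem~1]{liwang}}]\label{thm:main}
Suppose that $A$ has the four properties. For $S\subset[0,\infty)$ and $u>0$,
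write $S_u=S\cap[0,u)$. Then
\[
  \PP(A\cap S_u=\emptyset)\le\exp\Big(-\frac{\delta\,\mu(S_u)}{2n}\Big).
\]
In particular, if $\mu(S)=\infty$, this probability tends to $0$ as
$u\to\infty$, exponentially in $\mu(S_u)$.
\end{theorem}

\begin{proof}
Let $T$ be the first point of $A\cap S$, or $\infty$ if there is none, and let
$F(x)=\PP(T\ge x)$. We must bound $F(u)$, which we may assume is positive.
Consider
\[
  Z=\sum_{x\in A\cap S_u}\frac{\mathbf{1}\{T\ge x-q\}}{F(x-q)}.
\]

The event $T\ge x-q$ says that $A$ misses $S\cap[0,x-q)$, and it is certain
when $x\le q$. By R1 and R2, the density of samples at $x$ given this event
exceeds $\delta/2$. Conditioning each term on the position of its sample and
using \eqref{eq:bayes}, we get
\begin{equation}\label{eq:lower}
  \EE Z=\int_{S_u}\pp(x\in A\mid T\ge x-q)\dd x
  \ \ge\ \frac{\delta}{2}\,\mu(S_u).
\end{equation}

A nonzero term of $Z$ requires $T<u$ and $T\le x\le T+q$. There are at most
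$n$ such terms by \eqref{eq:count}, and each is at most $1/F(T)$ because $F$
is nonincreasing. As the samples have densities, $T$ has a density on $[0,u)$,
namely $-F'$. Therefore
\begin{equation}\label{eq:upper}
  \EE Z\le n\,\EE\,\frac{\mathbf{1}\{T<u\}}{F(T)}
  =n\int_0^u\frac{-F'(x)}{F(x)}\dd x=-n\log F(u).
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} proves the theorem.
\end{proof}

Li and Wang take a lag of the form $q=(n-1)t$, so the exponent above is exactly
the one that their proof yields. Our proof never uses that a cell holds only
one sample. It applies to any sampler satisfying R1, R2 and \eqref{eq:count}.

We add a technical remark. Densities are determined only almost everywhere,
and the conditioning event in \eqref{eq:lower} varies with $x$, but the
inequality does not depend on the versions chosen. To see this, define $Z_m$
like $Z$, with $x-q$ rounded down to a multiple of $1/m$. Only finitely many
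conditioning events now occur, and R1 and R2 apply to each, so
$\EE Z_m\ge\delta\mu(S_u)/2$. The weight $\mathbf{1}\{T\ge r\}/F(r)$ is left
continuous in $r\le u$ and at most $1/F(u)$, and the number of terms is
bounded. Hence $\EE Z_m\to\EE Z$.

\subsection{Jittering with reflection}
Algorithm~\ref{alg:continuous} is the sampler of Li and Wang, written in terms
of the position $x_i$ of the $i$th sample within $[it,(i+1)t]$. The reflection
$\phi\colon[-t,2t]\to[0,t]$ is
\[
  \phi(y)=\begin{cases}
    -y, & y<0,\\
    y, & 0\le y\le t,\\
    2t-y, & y>t.
  \end{cases}
\]

\begin{algorithm}[h]
\caption{Jittering with reflection in continuous time}
\label{alg:continuous}
\begin{algorithmic}
\REQUIRE A symmetric distribution $V$ on $[-t_p,t_p]$ with a piecewise smooth
  (in particular, bounded) density.
\ENSURE The timestamps $a_i=it+x_i$ for $i\ge0$.
\STATE Draw $x_0$ uniformly from $[0,t]$.
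\FOR{$i=1,2,\dotsc$}
\STATE Draw $v_i\sim V$ independently, and put $x_i=\phi(x_{i-1}+v_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~2]{liwang}}]\label{thm:alg}
The output of Algorithm~\ref{alg:continuous} has the four properties, with
$\pp(x\in A)=1/t$.
\end{theorem}

\begin{proof}
Since $\phi$ is $1$-Lipschitz and fixes $[0,t]$ pointwise, we have
$|x_i-x_{i-1}|\le t_p$, which is U1. Property U2 holds with $o=t/2$.

Put $e_k(y)=\cos(\pi ky/t)$ and $d_k=\EE\,e_k(v_1)$. Reflection does not change
$e_k$, that is, $e_k\circ\phi=e_k$. The addition formula and the symmetry of
$V$ give $\EE\,e_k(y+v_1)=d_ke_k(y)$. Iterating,
\begin{equation}\label{eq:cos}
  \EE\big[e_k(x_{j+m})\mid x_0,\dotsc,x_j\big]=d_k^m\,e_k(x_j).
\end{equation}
The functions $e_0,e_1,\dotsc$ span a dense subspace of $C[0,t]$, so their
integrals determine a finite signed measure on $[0,t]$. For $k\ge1$,
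Equation~\eqref{eq:cos} gives $\EE\,e_k(x_m)=d_k^m\,\EE\,e_k(x_0)=0$. Thus
every $x_m$ is uniform, $\pp(x\in A)=1/t$, and R1 holds.

Because $V$ has a bounded density, $|d_k|<1$ for $k\ge1$, and
$\sum_kd_k^2<\infty$ by Bessel's inequality on $[-t,t]$. Hence
$\rho=\sup_{k\ge1}|d_k|<1$. For $m\ge2$, the conditional density of $x_{j+m}$
given $x_0,\dotsc,x_j$ is
\begin{equation}\label{eq:density}
  \frac1t+\frac2t\sum_{k\ge1}d_k^m\,e_k(x_j)\,e_k(y),
\end{equation}
since this series converges uniformly and has the integrals prescribed by
\eqref{eq:cos}. It differs from $1/t$ by at most
$(2/t)\rho^{m-2}\sum_{k\ge1}d_k^2$, which is less than $\epsilon$ for large
$m$.

Take $q=mt$ for such an $m$, and given $r$ let $j=\lfloor r/t\rfloor$. The time
$r+q$ lies in the interval of sample $j+m$, while $W\cap A$ is a function of
$x_0,\dotsc,x_j$ for every $W\subset[0,r)$. Averaging \eqref{eq:density}
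conditionally on $W\cap A$ gives R2.
\end{proof}

\section{The discrete version}
\label{sec:discrete}
Software stores timestamps as integers. Both arguments carry over, and we give
the few changes in full.

\subsection{Uniformity and randomness properties}
Now $t$, $t_p$, the lags and the timestamps belong to
$\mathbb{N}=\{0,1,\dotsc\}$, still with $0<t_p<t$. The four properties are
those of Section~\ref{sec:properties}, with probabilities in place of
densities. Again let $q$ be a lag for $\epsilon=\delta/2$. Equality may now
occur in U2, so we count the points $it+o$ in a closed interval of length
$q+t$. This gives \eqref{eq:count} with $n=\lfloor q/t\rfloor+2$.

\subsection{Security statement and proof}
\begin{theorem}[{\citealp[Theorem~3]{liwang}}]\label{thm:discrete}
Suppose that $A$ has the four discrete properties. For $S\subset\mathbb{N}$
and $u\in\mathbb{N}$,
\[
  \PP(A\cap S_u=\emptyset)\le\exp\Big(-\frac{\delta\,|S_u|}{2n}\Big).
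\]
In particular, if $S$ is infinite, this probability tends to $0$ exponentially
in $|S_u|$.
\end{theorem}

\begin{proof}
Use the same $T$, $F$ and $Z$. Equation~\eqref{eq:lower} holds with a sum in
place of the integral. The first inequality in \eqref{eq:upper} is unchanged,
and $1-z\le-\log z$ gives
\[
  \EE\,\frac{\mathbf{1}\{T<u\}}{F(T)}
  =\sum_{x=0}^{u-1}\Big(1-\frac{F(x+1)}{F(x)}\Big)\le-\log F(u).\qedhere
\]
\end{proof}

\subsection{Jittering with reflection}
After a shift by $1/2$, the discrete sampler of Li and Wang uses the same map
$\phi$, with positions in $H=\{\frac12,\frac32,\dotsc,t-\frac12\}$. It is
shown in Algorithm~\ref{alg:discrete}.

\begin{algorithm}[h]
\caption{Jittering with reflection in discrete time}
\label{alg:discrete}
\begin{algorithmic}
\REQUIRE A symmetric distribution $V$ on $\{-t_p,\dotsc,t_p\}$ with
  $\gcd(\{2t\}\cup\operatorname{supp}V)=1$.
\ENSURE The timestamps $a_i=it+x_i-\frac12$ for $i\ge0$.
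\STATE Draw $x_0$ uniformly from $H$.
\FOR{$i=1,2,\dotsc$}
\STATE Draw $v_i\sim V$ independently, and put $x_i=\phi(x_{i-1}+v_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~4]{liwang}}]
The output of Algorithm~\ref{alg:discrete} has the four discrete properties,
with $\PP(x\in A)=1/t$.
\end{theorem}

\begin{proof}
Properties U1 and U2 and Equation~\eqref{eq:cos} follow as before. We have
$\sum_{y\in H}e_l(y)=0$ for $0<l<2t$, and $2e_ke_l=e_{k+l}+e_{|k-l|}$. Hence
$e_0,\dotsc,e_{t-1}$ form an orthogonal basis of the functions on $H$, with
squared norm $t/2$ for $k\ge1$. The rest of the proof of
Theorem~\ref{thm:alg} therefore applies with sums over $0<k<t$, provided that
$|d_k|<1$ in this range. If $|d_k|=1$, then $t$ divides $kv$ for every
$v\in\operatorname{supp}V$. It also divides $k\cdot2t$, so by the gcd condition
it divides $k$, which is impossible.
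\end{proof}

\section{An example: sampling one frame out of two}
\label{sec:example}
Li and Wang illustrate their algorithm with $t=2$, where the position switches
with probability $\alpha$ at each step. Take $0<\alpha<1/2$. Then $V$ puts mass
$\alpha$ on each of $\pm1$, and $d_1=1-2\alpha$. They measure robustness by the
correlation length $l_c=-1/\log(1-2\alpha)$.

Theorem~\ref{thm:discrete} turns this length into a guarantee. The conditional
probabilities \eqref{eq:density} equal $\frac12\pm\frac12(1-2\alpha)^m$. For
$m=\lceil l_c\rceil$, they are within $1/(2\mathrm{e})<1/5$ of $1/2$. We may
thus take $\delta=2/5$ and $q=2m$, and any $N$ frames are all missed with
probability at most
\[
  \exp\Big(-\frac{N}{5(\lceil l_c\rceil+2)}\Big).
\]
As $\alpha\to0$, the exponent per frame is asymptotic to $2\alpha/5$. This is
the right order, because the frames $0,2,\dotsc,2N-2$ are all missed with
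probability exactly $\frac12(1-\alpha)^{N-1}$.

\section{Conclusions}
\label{sec:conclusions}
We reduced the security theorem of Li and Wang to the two inequalities
$\delta\mu(S_u)/2\le\EE Z\le-n\log F(u)$ for one weighted count $Z$. The first
expresses randomness, and the second needs only a bound on the number of
samples in a window. Together with the cosine identity \eqref{eq:cos}, they
establish all four theorems of the original paper.

\end{document}
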